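# A Short Proof of Convergence and Robustness of Value and Policy Iteration for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exponential convergence and input-to-state stability theorems of Song, Wu and Iannelli for value and policy iteration, for stabilizable and detectable discrete-time linear quadratic regulators. One matrix inequality shows that value iteration contracts every positive semidefinite matrix towards the optimum in a weighted norm. One compactness argument then gives robustness to sufficiently small model errors, on any bounded set of such matrices for value iteration and near the optimum for policy iteration. The original value iteration statements need two corrections, to the norm and to the radius within which all iterates are stabilizing. Examples show that both are necessary.

## I. Introduction

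Value iteration (VI) and policy iteration (PI) are the basic recursions of dynamic programming [2]. For the linear quadratic regulator (LQR), Hewer [3] proved that PI converges from any stabilizing gain, and Lee [4] studied exponential rates for both methods, for VI mainly from initial matrices above the optimum.

When the model is learned from data, each step is inexact, and one asks for input-to-state stability (ISS) with respect to the errors. Such results were obtained for PI in [5]–[7]. The recent paper [8] gives explicit constants for policy evaluation errors under a positive definite state weight, and surveys further work. Song, Wu and Iannelli [1] treat errors in the system matrices. Their main results are local exponential convergence of VI and PI [1, Thms. 3, 4] and, built on it, ISS of both [1, Thms. 6, 7]. Their proofs use earlier convergence theorems, vectorized Lyapunov operators, and perturbation estimates for the inverses of these operators taken from [6], [7].

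Here we prove these four theorems without those tools. The only fact we import about the Riccati equation is its standard solvability. The PI theorems are obtained as stated in [1]. For VI, the convergence and ISS bounds hold on balls of any radius in the positive semidefinite cone, subject to the following two corrections.

- The bounds of [1] use a norm weighted on one side and are false in that norm (Example 1). They hold in a norm weighted on both sides, and hold in the original norm after multiplication by a constant.
- The radius within which all VI iterates are stabilizing must be chosen small enough, and we give a formula for it. An arbitrary ball of stabilizing matrices does not suffice (Example 2).

The ingredients have precedents. Comparing the Bellman operator along a segment through the optimum is the idea of Lincoln and Rantzer [9], whose hypothesis corresponds here to a positive definite state weight. Adding a storage function to the value function to handle detectable costs comes from Grimm et al. [10], and is used for VI and PI in [11]–[13]. Weighted sup-norms are standard [2], and the monotonicity argument for PI is classical [3], [4]. Our contribution is to condense these ideas into one inequality, (4), and to derive the four theorems from it by elementary steps.

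Section II fixes the setting. Sections III and IV treat convergence and robustness, with the PI proofs in the Appendix. Section V contains the examples, and Section VI concludes.

*Notations:* The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For $W\succ0$ we write $|x|_W:=(x^\top Wx)^{1/2}$ and, for symmetric $X$,
$$\|X\|_W:=\|W^{-1/2}XW^{-1/2}\|=\min\{t\ge0:\ -tW\preceq X\preceq tW\}.$$
We set $\mathcal B_\delta(Y):=\{P\succeq0:\|P-Y\|_F<\delta\}$, and $\|a\|_\infty:=\sup_i|a_i|$ for a scalar sequence.

## II. Preliminaries and Problem Setting

The system is $x_{t+1}=Ax_t+Bu_t$, and the stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$. Throughout, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. For a gain $K$ and a symmetric matrix $P$, called a kernel, put $A_K:=A+BK$ and
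$$
\begin{aligned}
\mathcal T_K(P)&:=Q+K^\top RK+A_K^\top PA_K,\\
\mathcal K(P)&:=-(R+B^\top PB)^{-1}B^\top PA,\\
\mathcal T(P)&:=\mathcal T_{\mathcal K(P)}(P).
\end{aligned}
$$
Each $\mathcal T_K$ is affine and order preserving on all symmetric matrices. Completing the square in $K$ gives
$$\mathcal T_K(P)\succeq\mathcal T(P)\succeq0\qquad\text{for all }K\text{ and all }P\succeq0.\tag{1}$$

**Definition 1 (Stabilizing gains and kernels).** We call $K$ stabilizing when $A_K$ is Schur, and $P\succeq0$ stabilizing when $\mathcal K(P)$ is.

Under our assumptions the Riccati equation $\mathcal T(P)=P$ has a unique solution $P^*\succeq0$. It is the kernel of the optimal cost, and $K^*:=\mathcal K(P^*)$ is stabilizing [14].

**Remark 1.** Detectability is not listed in [1], but it follows from the premise there that the optimal cost kernel is stabilizing. Indeed, let $Av=\lambda v$ and $Qv=0$ with $v\ne0$. The zero input costs nothing from $v$, so $P^*v=0$. Hence $K^*v=0$ and $A_{K^*}v=\lambda v$, which forces $|\lambda|<1$.

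### A. Value Iteration (VI)

Starting from $P_0\succeq0$, VI computes
$$P_{i+1}=\mathcal T(P_i).\tag{2}$$

### B. Policy Iteration (PI)

For a stabilizing gain $K$, let $P_K\succeq0$ be the unique fixed point of $\mathcal T_K$. Since $A_K$ is Schur, $\mathcal T_K^j(X)\to P_K$ for every symmetric $X$. Starting from a stabilizing kernel $P_0$, PI computes
$$K_{i+1}=\mathcal K(P_i),\qquad P_{i+1}=P_{K_{i+1}}=:\mathcal H(P_i).\tag{3}$$

## III. Convergence Analysis of VI and PI

We first construct the weight of the norm.

**Lemma 1 (Choice of the weight).** There are $W\succ0$ with $W\succeq P^*$, and $\alpha\in(0,1)$, such that
$$\mathcal T_K(P^*-W)\succeq P^*-\alpha W\qquad\text{for every gain }K.\tag{4}$$

*Proof.* Let $C=Q^{1/2}$ and choose $G$ with $A-GC$ Schur. By Lyapunov's theorem, $|(A-GC)x|_S\le\rho|x|_S$ for some $S\succ0$ and $\rho\in(0,1)$. Since $R\succ0$, there is $c>0$ with $|GCx+Bu|_S\le(1-\rho)c\sqrt{\ell(x,u)}$. The triangle inequality and convexity of the square give
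$$|Ax+Bu|_S^2\le\rho|x|_S^2+(1-\rho)c^2\,\ell(x,u).$$
With $u=Kx$ and $Z:=S/((1-\rho)c^2)$, this reads $\mathcal T_K(-Z)\succeq-\rho Z$. Put $W:=P^*+Z$. As $P^*+\rho Z\prec W$, we have $P^*+\rho Z\preceq\alpha W$ for some $\alpha\in(0,1)$, and (4) follows. ∎

If $Q\succ0$, one can simply take $W=P^*$ and any $\alpha\in(0,1)$ with $Q\succeq(1-\alpha)P^*$. We fix $W$ and $\alpha$ from now on.

**Lemma 2 (Stability test).** If $P\succeq0$ and $\mathcal T_K(P)-P\prec(1-\alpha)W$, then $K$ is stabilizing.

*Proof.* By (4), the matrix $Y:=P+W-P^*\succeq0$ satisfies the strict Lyapunov inequality
$$A_K^\top YA_K=\mathcal T_K(P)-\mathcal T_K(P^*-W)\prec Y.\qquad∎$$

### A. Exponential Convergence of VI

**Theorem 1 (Global exponential convergence of VI).** For every $P\succeq0$:

1. $\|\mathcal T(P)-P^*\|_W\le\alpha\|P-P^*\|_W$;
2. if $\|P-P^*\|_W<\frac{1-\alpha}{1+\alpha}$, then $P$ is stabilizing.

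*Proof.* Let $t=\|P-P^*\|_W$ and $s=\min\{t,1\}$. We have $P\succeq P^*-tW$ and also $P\succeq0\succeq P^*-W$. Therefore
$$(1-s)P^*+s(P^*-W)\ \preceq\ P\ \preceq\ (1+t)P^*-t(P^*-W).$$
Apply $\mathcal T_K$ with $K=\mathcal K(P)$ to the left inequality, and $\mathcal T_{K^*}$ to the right one. By (1), $\mathcal T_K(P^*)\succeq P^*=\mathcal T_{K^*}(P^*)$. Together with (4), this gives
$$P^*-\alpha sW\ \preceq\ \mathcal T(P)\ \preceq\ \mathcal T_{K^*}(P)\ \preceq\ P^*+\alpha tW,$$
which proves item 1. In item 2 we then have $\|\mathcal T(P)-P\|_W\le(1+\alpha)t<1-\alpha$, so Lemma 2 applies to $\mathcal K(P)$. ∎

### B. Exponential Convergence of PI

**Theorem 2 (Exponential convergence of PI).**

1. There is $\sigma_0\in(0,1)$ such that, for every stabilizing $P_0$, all iterates of (3) are stabilizing and
$$\|P_{i+1}-P^*\|_F\le\sigma_0\|P_i-P^*\|_F\qquad\text{for all }i\ge1.$$
2. For every $\sigma_1\in(0,1)$ and all small enough $\delta_1>0$, every $P\in\mathcal B_{\delta_1}(P^*)$ is stabilizing and satisfies
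$$\|\mathcal H(P)-P^*\|_F\le\sigma_1\|P-P^*\|_F.\tag{5}$$

The proof is in Appendix A.

### C. Comparison between VI and PI

VI contracts from the first step on the whole semidefinite cone, whether or not its iterates are stabilizing. PI needs a stabilizing start, but near $P^*$ its contraction factor is arbitrarily small. Theorem 1 is the corrected form of [1, Thm. 3] and extends it from a ball to the cone. Theorem 2 contains [1, Thm. 4].

## IV. Robustness Analysis of VI and PI

Suppose now that only estimates $\hat\theta_i=(\hat A_i,\hat B_i)$ of $\theta=(A,B)$ are available. Put
$$a_i:=\|\hat A_i-A\|_F,\qquad b_i:=\|\hat B_i-B\|_F.$$
We measure model errors by the sum of the two Frobenius norms, so that $|\hat\theta_i-\theta|=a_i+b_i$. A second argument in $\mathcal K$, $\mathcal T$ or $\mathcal H$ indicates the model used to evaluate the map. "Stabilizing" always refers to the true system. One lemma serves both algorithms.

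**Lemma 3 (From contraction to ISS).** Fix a norm $\|\cdot\|_\diamond$ on symmetric matrices, $r>0$ and $\lambda\in(0,1)$. Let $\mathcal D:=\{P\succeq0:\|P-P^*\|_\diamond\le r\}$. Let $\Phi(P,\vartheta)$ be continuously differentiable on an open set $\mathcal U\supseteq\mathcal D\times\{\theta\}$ and positive semidefinite whenever $P$ is. Suppose that
$$\|\Phi(P,\theta)-P^*\|_\diamond\le\lambda\|P-P^*\|_\diamond\qquad\text{on }\mathcal D.$$
Then there are $\varepsilon,c>0$ with the following property. If $\hat P_0\in\mathcal D$ and $d_i:=|\vartheta_i-\theta|\le\varepsilon$ for all $i$, then the recursion $\hat P_{i+1}=\Phi(\hat P_i,\vartheta_i)$ satisfies $\hat P_i\in\mathcal D$ and $(\hat P_i,\vartheta_i)\in\mathcal U$ for all $i$. Moreover, $z_i:=\|\hat P_i-P^*\|_\diamond$ satisfies
$$z_i\le\lambda^iz_0+\frac{c}{1-\lambda}\|d\|_\infty,$$
and $z_i\to0$ if $d_i\to0$.

*Proof.* Since $\mathcal D$ is compact, $\mathcal U$ contains $\mathcal D\times\{\vartheta:|\vartheta-\theta|\le\varepsilon\}$ for some $\varepsilon>0$. On this compact set the derivative of $\Phi$ in $\vartheta$ is bounded by some $c>0$. Decrease $\varepsilon$ so that $c\varepsilon\le(1-\lambda)r$. If $\hat P_i\in\mathcal D$, the mean value inequality gives
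$$z_{i+1}\le\lambda z_i+c\,d_i\le r,\tag{6}$$
so $\hat P_{i+1}\in\mathcal D$. Thus (6) holds for all $i$, and summing the geometric series gives the bound. If $d_i\to0$, then (6) gives $\limsup z_i\le\lambda\limsup z_i<\infty$, so $z_i\to0$. ∎

### A. Robustness of Inexact VI

Inexact VI [1, Alg. 3] is the recursion $\hat P_{i+1}=\mathcal T(\hat P_i,\hat\theta_i)$.

**Theorem 3 (Robustness of VI).** For every $\delta>0$ there are $\varepsilon_v,\bar v>0$ such that, if $\|a\|_\infty,\|b\|_\infty\le\varepsilon_v$ and $\hat P_0\in\mathcal B_\delta(P^*)$, then:

1. every $\hat P_i$ is stabilizing, provided that $\delta<\frac{1-\alpha}{1+\alpha}\lambda_{\min}(W)$;
2. for all $i\ge0$,
$$\|\hat P_i-P^*\|_W\le\alpha^i\|\hat P_0-P^*\|_W+\frac{\bar v}{1-\alpha}\big(\|a\|_\infty+\|b\|_\infty\big);\tag{7}$$
3. if $a_i\to0$ and $b_i\to0$, then $\hat P_i\to P^*$.

*Proof.* The map $\mathcal T(P,\hat\theta)$ is rational, hence smooth, on the open set where $R+\hat B^\top P\hat B\succ0$. This set contains all pairs with $P\succeq0$, and on these $\mathcal T\succeq0$. By Theorem 1, Lemma 3 applies with the norm $\|\cdot\|_W$, $\lambda=\alpha$ and $r=\delta/\lambda_{\min}(W)$, and then $\mathcal D\supseteq\mathcal B_\delta(P^*)$. Taking $\varepsilon_v=\varepsilon/2$ and $\bar v=c$ gives items 2 and 3. Under the condition in item 1, all of $\mathcal D$ is stabilizing by item 2 of Theorem 1. ∎

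**Remark 2 (Relation to [1, Thm. 6]).** That theorem is stated on a ball whose radius $\delta_0$ comes from an existence statement [1, Lemma 1], namely that some ball around $P^*$ consists of stabilizing kernels. Item 1 provides such radii for which all three conclusions hold. Items 2 and 3 hold for every radius.

The norm in [1] is $N(X):=\|P_\epsilon^{1/2}X\|$, for a matrix $P_\epsilon\succ0$ taken from [4]. By equivalence of norms, (7) holds for $N$ with a different $\bar v$ and with $\kappa\alpha^i$ in place of $\alpha^i$, where $\kappa$ depends only on $W$ and $P_\epsilon$. Example 1 shows that $\kappa$ cannot be dropped.

### B. Robustness of Inexact PI

Inexact PI [1, Alg. 4] starts from a stabilizing gain $\hat K_0$ and its cost kernel $\hat P_0$ under the model $\hat\theta_0$. It continues with
$$\hat K_{i+1}=\mathcal K(\hat P_i,\hat\theta_{i+1}),\qquad\hat P_{i+1}=\mathcal H(\hat P_i,\hat\theta_{i+1}).$$

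**Theorem 4 (Robustness of PI).** Let $\sigma_1\in(0,1)$ and $\delta_1>0$ be any numbers such that every $P\in\mathcal B_{\delta_1}(P^*)$ is stabilizing and satisfies (5). There are $\varepsilon_p,\bar p>0$ such that, if $\|a\|_\infty,\|b\|_\infty\le\varepsilon_p$ and $\hat P_0\in\mathcal B_{\delta_1}(P^*)$, then:

1. the iteration is well defined and every $\hat K_i$ is stabilizing;
2. for all $i\ge0$,
$$\|\hat P_i-P^*\|_F\le\sigma_1^i\|\hat P_0-P^*\|_F+\frac{\bar p}{1-\sigma_1}\big(\|a\|_\infty+\|b\|_\infty\big);$$
3. if $a_i\to0$ and $b_i\to0$, then $\hat P_i\to P^*$.

This is [1, Thm. 7], and the proof is in Appendix B.

## V. Examples

These examples justify the two corrections and are not used in the proofs. Both use the exact model. We write $e_j$ for the standard basis vectors and $|\cdot|$ for the Euclidean norm.

**Example 1 (The one-sided norm fails for every weight).** Let $B=0$, $Q=I$, $R=1$ and
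$$A^\top=\frac12\begin{bmatrix}1&-1/16\\16&1\end{bmatrix}.$$
The eigenvalues of $A$ have modulus $1/\sqrt2$. Start VI from $P_0=P^*+\tau e_1e_1^\top$, with $\tau>0$ arbitrarily small. Then $P_i-P^*=\tau v_iv_i^\top$ with $v_i=(A^\top)^ie_1$, so
$$N(P_i-P^*)=\tau\,|v_i|\,|v_i|_{P_\epsilon}.$$
Here $v_1=(1,16)^\top/2$ and $v_3=(-1,16)^\top/4$. Thus $|v_1|>8$, $|v_3|>4$ and $e_1=v_1-2v_3$. If the errors at steps 1 and 3 were both at most the initial error, we would get
$$|e_1|_{P_\epsilon}\le|v_1|_{P_\epsilon}+2|v_3|_{P_\epsilon}\le\left(\tfrac18+\tfrac24\right)|e_1|_{P_\epsilon},$$
which is impossible. So the inequalities in [1, Thm. 3] and [1, Thm. 6, item 2] fail for every $P_\epsilon\succ0$, every $\alpha<1$ and every radius.

**Example 2 (A ball of stabilizing kernels is not enough).** Let $Ae_1=e_2$, $Ae_2=e_3$, $Ae_3=0$, and take $B=e_1$, $Q=e_3e_3^\top$, $R=0.01$. Then $P^*=I$. With $w=(0,3,1)^\top$, each kernel in the segment
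$$\Sigma:=\{I+\tau ww^\top:|\tau|\le0.095\}$$
is positive definite and has zero gain, so it is stabilizing. However, VI maps $P_0=I-0.09\,ww^\top$ to $P_1=I-0.09\,yy^\top$ with $y=(3,1,0)^\top$. Its gain is $\mathcal K(P_1)=(1.35,0,0)$, and the closed loop has the eigenvalue $1.35$.

To replace the segment by a ball, let $\Pi=ww^\top/10$ and $V=\Pi+M(I-\Pi)$, and change coordinates by $x=V\tilde x$. Kernels transform as $P\mapsto VPV$, which commutes with VI and preserves the stabilizing property. The new ball of radius $0.95$ corresponds to
$$\{I+V^{-1}XV^{-1}:\ X=X^\top,\ \|X\|_F<0.95\}.$$
As $M\to\infty$ we have $V^{-1}\to\Pi$, so this set eventually lies in any given neighborhood of the compact set $\Sigma$. For large $M$ the ball therefore consists of stabilizing kernels. It contains the image of $P_0$, at distance $0.9$ from its center, yet the next iterate is not stabilizing.

In the same system, the kernel $I+qq^\top$ with $q=(1,3,0)^\top$ gives the closed-loop eigenvalue $-3/2.01$. So neither $P_0\succeq P^*$ nor Schur stability of $A$ guarantees a stabilizing start for PI. For this reason we do not claim the auxiliary PI statements in [1, Cor. 2 and Thm. 5].

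## VI. Conclusion

For a stabilizable and detectable LQR, inequality (4) gives both a global contraction estimate for VI and a stability test. PI contracts locally because its update is minimized at $P^*$. Robustness of both methods to small model errors then follows from smoothness and compactness. The error tolerances obtained in this way are not explicit, and finding useful values for them would require further estimates.

## Appendix

### A. Proof of Theorem 2

By (1), $\mathcal T_K(P^*)\succeq P^*$. Iterating $\mathcal T_K$ gives
$$P_K\succeq P^*\qquad\text{for every stabilizing }K.\tag{8}$$

*Item 1.* Let $P=P_{K'}$ with $K'$ stabilizing, as is the case for $P_1$, and let $K=\mathcal K(P)$. By (1),
$$\mathcal T_K(P)=\mathcal T(P)\preceq\mathcal T_{K'}(P)=P.$$
So $K$ is stabilizing by Lemma 2, and by induction every $P_i$ with $i\ge1$ is stabilizing and of this form. Iterating $\mathcal T_K$ and using (8) gives
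$$P^*\preceq\mathcal H(P)\preceq\mathcal T(P)\preceq P.$$
Put $X=P-P^*$ and $Y=\mathcal H(P)-P^*$. Then $0\preceq Y\preceq X$, and $\|Y\|_W\le\alpha\|X\|_W$ by Theorem 1. Hence $\|X-Y\|_W\ge(1-\alpha)\|X\|_W$. By equivalence of norms, $\|X-Y\|_F\ge\eta\|X\|_F$ for some $\eta\in(0,1)$ depending only on $W$ and $\alpha$. Since $\operatorname{tr}(Y(X-Y))\ge0$,
$$\|Y\|_F^2\le\|X\|_F^2-\|X-Y\|_F^2\le(1-\eta^2)\|X\|_F^2.$$
Take $\sigma_0=\sqrt{1-\eta^2}$.

*Item 2.* For all symmetric $P$ near $P^*$, the gain $\mathcal K(P)$ is defined and stabilizing, by continuity. There $\mathcal H(P)$ solves a nonsingular linear system with coefficients rational in $P$, so $\mathcal H$ is smooth. By (8), each function $P\mapsto x^\top\mathcal H(P)x$ has a local minimum at $P^*$, where $\mathcal H(P^*)=P^*$. The derivative of $\mathcal H$ at $P^*$ therefore vanishes. Thus $\|\mathcal H(P)-P^*\|_F=o(\|P-P^*\|_F)$, which gives (5). ∎

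### B. Proof of Theorem 4

Let $\mathcal D$ be the closure of $\mathcal B_{\delta_1}(P^*)$. We first extend the hypothesis to $\mathcal D$. Given $P\in\mathcal D$, take $P^{(k)}\to P$ within $\mathcal B_{\delta_1}(P^*)$. By (5), a subsequence of $\mathcal H(P^{(k)})$ converges to some $Y\succeq0$. Passing to the limit in the equation defining $\mathcal H(P^{(k)})$ gives $\mathcal T_{\mathcal K(P)}(Y)=Y$. By Lemma 2, $P$ is stabilizing. Hence $Y=\mathcal H(P)$, and (5) holds at $P$.

Let $\mathcal U$ be the set of pairs $(P,\hat\theta)$ such that $R+\hat B^\top P\hat B\succ0$ and the gain $K=\mathcal K(P,\hat\theta)$ makes both $A+BK$ and $\hat A+\hat BK$ Schur. This set is open and contains $\mathcal D\times\{\theta\}$. On it, $\mathcal H$ is positive semidefinite, being a cost kernel, and smooth, as in Appendix A.

Apply Lemma 3 to $\Phi=\mathcal H$ with the Frobenius norm, $\lambda=\sigma_1$, $r=\delta_1$ and $\vartheta_i=\hat\theta_{i+1}$. Taking $\varepsilon_p=\varepsilon/2$ and $\bar p=c$ gives items 2 and 3. Item 1 holds because $\hat K_0$ is stabilizing and $(\hat P_i,\hat\theta_{i+1})\in\mathcal U$ for all $i$. ∎
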